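\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title[Schemes for $\ell^p$-type problems]{On the convergence of augmented Lagrangian and active set schemes for $\ell^p$-type problems with an arbitrary linear map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Least squares problems penalized by the $\ell^p$ quasi-norm, $0<p<1$, of an arbitrary linear map are studied. It is proved that the alternating augmented Lagrangian iteration (ADMM), with a fixed and sufficiently large penalty parameter, converges from every starting point, and that its active set is eventually constant. The map need not be surjective, so the anisotropic and isotropic $TV^p$ models are covered in every dimension. The bound on the penalty parameter has the optimal dependence on the data and on the regularization parameter. In addition, the optimality conditions of complementarity type known for invertible matrices are extended to all matrices, with thresholds independent of the data. An active set monotone scheme solves them in finitely many outer iterations.

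\medskip
\noindent{\bf keywords:} nonsmooth nonconvex optimization, ADMM, active set method, complementarity system, nonconvex total variation.

\noindent{\bf math. subclass:} 90C26, 65K10, 49M37.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}J(x)=\frac12|Ax-b|^2+\beta|\Lambda x|_p^p,\qquad |y|_p^p=\sum_{i=1}^r|y_i|^p,
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$, $\beta>0$ and $p\in(0,1)$. Here $|\cdot|$ is the Euclidean norm and $\Lambda$ is a linear map from $\R^n$ to $Y=\R^{d_1}\times\dots\times\R^{d_r}$. Usually all $d_i$ equal one. Vector components $y_i$ are allowed in order to include the isotropic $TV^p$ model \cite{HW}. Our only assumption is
\begin{equation}\label{ker}
\Ker A\cap\Ker\Lambda=\{0\},
\end{equation}
under which $J$ is coercive \cite[Theorem 2.1]{GK}.

Ghilli and Kunisch \cite{GK}, building on \cite{IK}, studied \eqref{prob} in view of applications to control, fracture and imaging. For invertible $\Lambda$ they derived a complementarity system satisfied by the global minimizers. They also wrote down an augmented Lagrangian iteration, whose limit solves this system if it exists, and deduced from it an active set strategy, which they analysed for $\Lambda=I$. The case of a general $\Lambda$ was left open. It is the case of most interest, since the discrete gradient on a two-dimensional grid has about twice as many rows as columns.

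The same restriction is found throughout the theory of the augmented Lagrangian iteration, better known as the alternating direction method of multipliers (ADMM). In the nonconvex setting, the standard proofs show that the augmented Lagrangian decreases. To this end they bound the increment of the multiplier $\lambda$ by that of $x$. But the equations only control $\Lambda^*\lambda$, so $\Lambda$ has to be surjective. Iterations of this kind have nevertheless been used for nonconvex total variation at least since \cite{Ch}.

Our main result, Theorem \ref{main}, removes the restriction. For every $A$ and $\Lambda$ satisfying \eqref{ker} there is a constant $C_0=C_0(A,\Lambda,p)$ such that the unmodified ADMM converges from every starting point, provided its penalty parameter $c$ satisfies
\[
c\ge C_0\max\Big\{1,\big(|b|^{2-p}/\beta\big)^{\frac1{1-p}}\Big\}.
\]
Nothing is assumed about the iterates or the multipliers. For surjective $\Lambda$ the known bounds on $c$ do not involve $b$ or $\beta$. We show that for the two-dimensional gradient they must, and that the exponent $1/(1-p)$ cannot be lowered.

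The proof uses the infinite slope of $|t|^p$ at the origin. Because of it, each subspace on which some components of $\Lambda x$ vanish traps the nearby iterates, until they approach a smaller subspace of the same kind. We construct one Lyapunov function for each of these subspaces, and a trajectory changes its Lyapunov function at most $n$ times.

We then return to the optimality conditions. We prove that for every matrix $\Lambda$ the global minimizers satisfy the complementarity system of \cite{GK}, with explicit weights that do not depend on $b$ or $\beta$. The weights are determined by the vectors of minimal support in the range of $\Lambda$, and they are those of \cite{GK} if $\Lambda$ is invertible. A variant of the active set monotone scheme solves this system without any condition of diagonal dominance.

We now describe the closest earlier work. Convergence of the nonconvex ADMM and of related methods is proved in \cite{LP,WYZ,BST,BN,TP}, under hypotheses which for \eqref{prob} amount to the surjectivity of $\Lambda$. Li and Pong \cite{LP} also give an example, with indicator functions and an injective map, in which the method cycles. Hence a result without surjectivity has to use the form of the nonsmooth term. Non-surjective maps are treated in \cite{MSMC,BS} under assumptions of semiconvexity or restricted strong convexity. In \cite{SWFU} the penalty parameter is driven to infinity, and in \cite{DJKM} it may be unbounded and the multipliers are safeguarded. A modified augmented Lagrangian method for the composite $\ell^0$ penalty was recently analysed in \cite{RX}, and a convergent method for $TV^p$ which never releases a zero component is given in \cite{ZJW}. To our knowledge, convergence of ADMM with a fixed penalty parameter for \eqref{prob} was not known even for $A=I$ and the two-dimensional gradient.

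Several of our tools are classical. Lemma \ref{identity} is the identity behind the convex theory of the Douglas--Rachford method \cite{LM}. The last step of the convergence proof is the \L ojasiewicz argument of \cite{AB}. The separation of the motion along an active manifold from the motion towards it is familiar from subgradient methods \cite{BHS,DDJ}. Lower bounds for the nonzero differences of minimizers go back to \cite{Ni,CNZ}, and the circuits used in Section \ref{sec:as} come from \cite{Ro}, see also \cite{ENV}.

Section \ref{sec:al} contains the convergence theorem and its proof. Section \ref{sec:sharp} shows that the bound on $c$ is optimal. The optimality conditions and the active set scheme are the subject of Section \ref{sec:as}.

\section{The augmented Lagrangian scheme and its convergence}\label{sec:al}

\subsection{The scheme}
For $B>0$ define the thresholds
\begin{equation}\label{thr}
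s(B)=\Big(\frac{2\beta(1-p)}{B}\Big)^{\frac1{2-p}},\qquad \mu(B)=(2-p)\beta s(B)^{p-1}=Bs(B)+\beta p\,s(B)^{p-1}.
\end{equation}
We write $(y_i,\lambda_i)\in\Gamma_B$ if
\[
\text{either}\quad y_i=0,\ \ |\lambda_i|\le\mu(B),\qquad\text{or}\quad |y_i|\ge s(B),\ \ \lambda_i=\beta p|y_i|^{p-2}y_i .
\]
In both cases $|\lambda_i|\le\mu(B)$ and $(\lambda_i,y_i)=\beta p|y_i|^p$.

We recall the thresholding rule \cite{IK}: if $y_i$ minimizes $\beta|\cdot|^p+\frac B2|\cdot-z_i|^2$, then $(y_i,B(z_i-y_i))\in\Gamma_B$. For $y_i\ne0$ this follows from the Euler equation and a comparison with $0$. For $y_i=0$ it follows from $\min_{t>0}(\beta t^{p-1}+Bt/2)=\mu(B)$. Since $Bt+\beta pt^{p-1}$ increases on $[s(B),\infty)$, the rule determines $y_i$ unless $B|z_i|=\mu(B)$.

The complementarity system with weights $B_i$ is
\begin{equation}\label{cs}
A^*(Ax-b)+\Lambda^*\lambda=0,\qquad ((\Lambda x)_i,\lambda_i)\in\Gamma_{B_i},\quad i=1,\dots,r.
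\end{equation}
Given $c>0$ and $y^0,\lambda^0\in Y$, the augmented Lagrangian iteration reads
\begin{equation}\label{admm}
\begin{cases}
A^*(Ax^{k+1}-b)+c\Lambda^*(\Lambda x^{k+1}-y^k)+\Lambda^*\lambda^k=0,\\[2pt]
y^{k+1}\in\argmin_y\ \beta|y|_p^p+\frac c2\big|y-\Lambda x^{k+1}-\lambda^k/c\big|^2,\\[2pt]
\lambda^{k+1}=\lambda^k+c(\Lambda x^{k+1}-y^{k+1}).
\end{cases}
\end{equation}
The first equation is uniquely solvable by \eqref{ker}. Ties in the second line may be broken arbitrarily. By the thresholding rule, $(y_i^k,\lambda_i^k)\in\Gamma_c$ for all $i$ and all $k\ge1$.

\begin{theorem}\label{main}
Assume \eqref{ker}. There is a constant $C_0$, depending only on $A$, $\Lambda$ and $p$, such that the following holds whenever
\begin{equation}\label{cond}
c\ge C_0\max\Big\{1,\big(|b|^{2-p}/\beta\big)^{\frac1{1-p}}\Big\}.
\end{equation}
\begin{itemize}
\item[(a)] For every $(y^0,\lambda^0)$, the sequence $(x^k,y^k,\lambda^k)$ generated by \eqref{admm} has finite length. Its limit is of the form $(\bar x,\Lambda\bar x,\bar\lambda)$, where $(\bar x,\bar\lambda)$ solves \eqref{cs} with $B_i=c$. The active set $\{i:y_i^k=0\}$ is constant for large $k$.
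\item[(b)] If $y^0=\Lambda x^0$ and $\lambda^0=0$, where $J(x^0)\le J(0)$, then $J(x^k)\le J(x^0)+C_0\beta s(c)^p$ for all $k$.
\end{itemize}
\end{theorem}

\subsection{Preliminary estimates}
The statement is invariant under multiplication of $x,y,\lambda,b$ by $t>0$ and of $\beta$ by $t^{2-p}$. For the rest of this section we therefore take $\beta=1$. We assume $c\ge1$ and put $s=s(c)$ and $\gamma=1/c$. The letter $C$ denotes constants which depend only on $A$, $\Lambda$ and $p$. By \eqref{thr},
\begin{equation}\label{size}
\gamma=\frac{s^{2-p}}{2(1-p)},\qquad \gamma|\lambda^k|\le Cs\quad(k\ge1).
\end{equation}

Let $W$ be the range of $\Lambda$. We write $P_V$ for the orthogonal projection onto a subspace $V$ of $Y$, and $P=P_W$. For $u\in W$ set
\[
f(u)=\min\Big\{\frac12|Ax-b|^2:\Lambda x=u\Big\},\qquad F(u)=f(u)+|u|_p^p.
\]
By \eqref{ker} the minimum is attained at a single point $x(u)$, which is an affine function of $u$. If $\Pi$ is the projection onto $(A\Ker\Lambda)^\perp$ and $\Lambda^\dagger$ is the pseudoinverse of $\Lambda$, then $f(u)=\frac12|\Pi(A\Lambda^\dagger u-b)|^2$. Thus $f$ is a convex quadratic function on $W$, its Hessian $Q$ satisfies $\|Q\|\le C$, and its gradient $\nabla f(u)\in W$ satisfies $|\nabla f(u)|\le C\sqrt{f(u)}$.

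We use the variables
\[
u^k=\Lambda x^k,\qquad z^k=y^k+\gamma\lambda^k,\qquad \delta^k=z^{k+1}-z^k=u^{k+1}-y^k .
\]
The first line of \eqref{admm} says that $x^{k+1}=x(u^{k+1})$ and that $u^{k+1}$ minimizes $f(u)+\frac c2|u-y^k|^2+(\lambda^k,u)$ on $W$. Hence $J(x^{k+1})=F(u^{k+1})$ and
\begin{equation}\label{euler}
P\delta^k=-\gamma\big(\nabla f(u^{k+1})+P\lambda^k\big).
\end{equation}
When a single step is considered, we omit the index $k$ and write $+$ for $k+1$.

\begin{lemma}\label{identity}
Let $\hat u\in W$, $\hat\lambda\in Y$ and $\hat z=\hat u+\gamma\hat\lambda$. Then
\begin{equation}\label{fejer}
|z^+-\hat z|^2=|z-\hat z|^2-|\delta|^2-2\gamma(\nabla f(u^+)+\hat\lambda,u^+-\hat u)-2\gamma(\lambda-\hat\lambda,y-\hat u).
\end{equation}
\end{lemma}
\begin{proof}
Since $\delta=(u^+-\hat u)-(y-\hat u)$, we have
\[
(\delta,z-\hat z)=-|\delta|^2+\big(\delta+\gamma(\lambda-\hat\lambda),u^+-\hat u\big)-\gamma(\lambda-\hat\lambda,y-\hat u).
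\]
By \eqref{euler} and $u^+-\hat u\in W$, the middle term equals $-\gamma(\nabla f(u^+)+\hat\lambda,u^+-\hat u)$. It remains to expand $|z-\hat z+\delta|^2$.
\end{proof}

\begin{lemma}\label{small}
Let $R\ge1$, $s\le R^{-1/(1-p)}$, $k\ge2$ and $J(x^k)\le2R^2$. Then the points $u,y,z,u^+,y^+,z^+$ are within distance $Cs$ of each other. Moreover, for $w\in W$ with $|w-u|\le1$,
\begin{equation}\label{holder}
|\nabla f(w)|\le CR,\qquad |F(w)-F(u)|\le C\big(R|w-u|+|w-u|^p\big).
\end{equation}
If $y^0=\Lambda x^0$ and $\lambda^0=0$, the values $k=0,1$ are allowed as well.
\end{lemma}
\begin{proof}
The bounds \eqref{holder} follow from $f(u)\le2R^2$. Since $y^k-u^k=\gamma(\lambda^{k-1}-\lambda^k)$, \eqref{size} shows that $u,y,z$ are within distance $Cs$ of each other, and so are $u^+,y^+,z^+$. By \eqref{euler},
\[
(I+\gamma Q)(u^+-u)=P(y-u)-\gamma P\lambda-\gamma\nabla f(u).
\]
As $Q$ is positive semidefinite and $\gamma R\le\gamma s^{p-1}\le Cs$, we obtain $|u^+-u|\le Cs$. For the special initialization we have $u^0=y^0=z^0$ and $\lambda^0=0$, and the same argument applies.
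\end{proof}

\subsection{A Lyapunov function near a flat}
For $S\subset\{1,\dots,r\}$, let $y_S$ be obtained from $y$ by setting the components outside $S$ to zero, and let $Y_S=\{y_S:y\in Y\}$. A \emph{flat} is a subspace $W_S=\{u\in W:u_S=0\}$. There is $\kappa=\kappa(\Lambda)\ge1$ such that
\begin{equation}\label{hoff}
\dist(y,W_S)\le\kappa\big(|y_S|+\dist(y,W)\big)\qquad\text{for all $y$ and $S$},
\end{equation}
because for each $S$ the two sides are seminorms with the same kernel.

Fix $\theta\in(0,1/4)$, to be chosen below. \emph{The constants $C$ will not depend on $\theta$.} Define radii by
\[
\rho=\rho_{-1}=\theta^{-n-2}s,\qquad \rho_j=\theta\rho_{j-1}\quad(0\le j\le n),
\]
so that $s\le\theta\rho_j$ for all $j$. The \emph{tube} of a flat $V$ is the set $\{z\in Y:\dist(z,V)\le\rho_{\dim V}\}$. Smaller flats thus have wider tubes. We say that $z$ is \emph{attached} to $V$ if it lies in the tube of $V$ and in no tube of a flat of smaller dimension.

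Let $V$ be a flat of dimension $j$. Let $\cA$ be the set of those $i$ for which $u_i=0$ on all of $V$, and let $\cI$ be its complement, so that $V=W_\cA$. Put
\[
V^\circ=\{\xi\in V:\xi_i\ne0\text{ for }i\in\cI\},\qquad K=Y_\cA\cap W^\perp .
\]
The space $K$ describes the nonuniqueness of the multipliers. It is trivial if $\Lambda$ is surjective. A vector of $W$ is orthogonal to $PY_\cA$ exactly if it lies in $V$. Hence
\begin{equation}\label{iso}
P:\ Y_\cA\cap K^\perp\to W\cap V^\perp\quad\text{is an isomorphism.}
\end{equation}
For $\xi\in V^\circ$ there is therefore a unique $\sigma(\xi)\in Y$ with
\[
\sigma_i(\xi)=p|\xi_i|^{p-2}\xi_i\quad(i\in\cI),\qquad \sigma(\xi)\perp K,\qquad G(\xi):=\nabla f(\xi)+P\sigma(\xi)\in V .
\]
Since $Y_\cA\perp V$, the vector $G(\xi)$ is the gradient of the restriction of $F$ to $V^\circ$. The Lyapunov function of $V$ is
\begin{equation}\label{lyap}
\cE_V^k=F(\xi^k)+L|e^k|^2,\quad\text{where}\quad \xi^k=P_Vy^k,\quad e^k=z^k-\xi^k-\gamma\sigma(\xi^k),\quad L=\rho_{j-1}^{\,p-2}.
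\end{equation}

\begin{proposition}\label{step}
There is $\theta=\theta(A,\Lambda,p)$ with the following property. Let $R\ge1$, $\rho\le R^{-1/(1-p)}$, $k\ge2$ and $J(x^k)\le2R^2$, and let $z^k$ be attached to $V$. Then $z^{k+1}$ lies in the tube of $V$, the points $\xi^k,\xi^{k+1}$ lie in $V^\circ$, and
\begin{gather}
\cE_V^{k+1}\le\cE_V^k-\frac L2|\delta^k|^2-\frac p2\gamma L\,|y^k_\cA|_p^p,\label{descent}\\
|\cE_V^k-J(x^k)|+|\cE_V^{k+1}-J(x^{k+1})|\le C\rho^p.\label{close}
\end{gather}
\end{proposition}
\begin{proof}
The proof has four steps. In Step (i) we separate the scales of the two groups of components, and in Step (ii) we show that the tube is not left. Step (iii) contains the error bounds, which give \eqref{descent} in Step (iv). We decrease $\theta$ finitely many times, depending only on the constants $C$. We abbreviate
\[
t=|y_\cA|,\qquad D=|y_\cA|_p^p\ge t^p,\qquad M=\rho_{j-1}^{\,p-1},
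\]
and note that $M\ge R$ and $L\ge1$.

\smallskip
\textbf{Step (i).}
By Lemma \ref{small} and $s\le\theta\rho_j$, the points $u,y,z,u^+,y^+,z^+$ and their projections onto $V$ lie in the ball $\mathcal B$ with centre $\xi$ and radius $2\rho_j$. For $i\in\cI$ the flat $V'=W_{\cA\cup\{i\}}$ has dimension less than $j$. Since $z$ is attached to $V$, \eqref{hoff} gives
\[
\rho_{j-1}<\dist(z,V')\le2\rho_j+\kappa|\xi_i|.
\]
For small $\theta$ it follows that
\begin{equation}\label{away}
|w_i|\ge\rho_{j-1}/(2\kappa)\qquad(w\in\mathcal B,\ i\in\cI).
\end{equation}
In particular $\xi,\xi^+\in V^\circ$. For $i\in\cI$, the map $w\mapsto p|w_i|^{p-2}w_i$ is bounded by $CM$ and has Lipschitz constant at most $CL$ on $\mathcal B$. Its values at $y$ and $y^+$ are $\lambda_i$ and $\lambda_i^+$. By \eqref{holder} and \eqref{iso}, the same two bounds hold for $\sigma$ and $G$ on $\mathcal B\cap V$. On the other hand $t\le2\rho_j=2\theta\rho_{j-1}$. Together with \eqref{size} this yields
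\begin{equation}\label{sep}
Mt\le C\theta^{1-p}D,\qquad Lt^2\le C\theta D,\qquad \gamma L\le C\theta\le1.
\end{equation}

We can already verify \eqref{close}. By \eqref{holder} and $R\le\rho^{p-1}$, the values of $F$ on $\mathcal B\cap W$ differ by at most $C\rho^p$. Since $\gamma M\le Cs$, we have $|e|+|e^+|\le C\rho_j$, and $L\rho_j^2\le\rho^p$.

\smallskip
\textbf{Step (ii).}
If $\dist(z,V)\le\rho_j/2$, then $z^+$ lies in the tube because $|\delta|\le C\theta\rho_j$. Otherwise \eqref{hoff} gives $\rho_j/2\le\kappa t+Cs$, and so $\rho_j\le Ct$. We apply \eqref{fejer} with $\hat u=P_Vz$ and $\hat\lambda=0$. The components in $\cA$ contribute $pD$ to $(\lambda,y-\hat u)$, while $\lambda_\cI$ and $\nabla f(u^+)$ are bounded by $CM$. Hence, by \eqref{sep},
\[
\dist(z^+,V)^2-\dist(z,V)^2\le-2\gamma pD+C\gamma M\rho_j\le-\gamma(2p-C\theta^{1-p})D\le0 .
\]

\smallskip
\textbf{Step (iii).}
Put $\eta=t+|\delta|$, $\sigma=\sigma(\xi)$ and $G=G(\xi)$. Since $\dist(y,W)\le|y-u^+|=|\delta|$, \eqref{hoff} and Step (i) give
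\begin{equation}\label{e1}
|y-\xi|+|u^+-\xi|\le C\eta,\qquad |(\lambda-\sigma)_\cI|\le CL\eta .
\end{equation}
We write \eqref{euler} as
\[
P\delta+\gamma G+\gamma P(\lambda-\sigma)_\cA=-\gamma Q(u^+-\xi)-\gamma P(\lambda-\sigma)_\cI .
\]
The right side has norm at most $C\gamma L\eta$. On the left, $G$ lies in $V$ and $P(\lambda-\sigma)_\cA$ is orthogonal to $V$. Projecting onto $V$ and onto $V^\perp$ we find
\begin{equation}\label{e2}
|P_V\delta+\gamma G|\le C\gamma L\eta,\qquad \gamma|P(\lambda-\sigma)_\cA|\le C\eta .
\end{equation}
Now $e=(y-\xi)+\gamma(\lambda-\sigma)$ and $y-\xi\perp V$. Thus \eqref{e1}, \eqref{e2} and \eqref{iso} imply
\begin{equation}\label{e3}
|P_Ve|\le C\gamma L\eta,\qquad |e-P_Ke|\le C\eta .
\end{equation}
Finally, $(y^+-y)_\cI=\delta_\cI-\gamma(\lambda^+-\lambda)_\cI$ and $|(\lambda^+-\lambda)_\cI|\le CL|(y^+-y)_\cI|$. Since $\gamma L$ is small and $\xi^+-\xi=P_V(y^+-y)_\cI$, we get
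\begin{equation}\label{e4}
|\xi^+-\xi|\le|(y^+-y)_\cI|\le2|\delta|,\qquad |\xi^+-\xi+\gamma G|\le C\gamma L\eta .
\end{equation}

\smallskip
\textbf{Step (iv).}
By \eqref{e4}, $\xi^+$ is a perturbed gradient step from $\xi$. As $G$ has Lipschitz constant at most $CL$ and $\gamma L$ is small,
\begin{equation}\label{tang}
F(\xi^+)\le F(\xi)+(G,\xi^+-\xi)+CL|\xi^+-\xi|^2\le F(\xi)-\frac\gamma2|G|^2+C\gamma L^2\eta^2 .
\end{equation}
Next we apply \eqref{fejer} with $\hat u=\xi$ and $\hat\lambda=\sigma$, so that $z-\hat z=e$. By the convexity of $f$, and by \eqref{e1} and \eqref{sep},
\begin{gather*}
(\nabla f(u^+)+\sigma,u^+-\xi)\ge(G,u^+-\xi)=(G,\delta),\\
(\lambda-\sigma,y-\xi)\ge pD-CMt-CL\eta^2\ge\frac p2D-CL\eta^2 .
\end{gather*}
With $2\gamma|(G,\delta)|\le\frac14|\delta|^2+4\gamma^2|G|^2$ we obtain
\begin{equation}\label{norm}
|e+\delta|^2\le|e|^2-\frac34|\delta|^2-\gamma pD+C\gamma^2|G|^2+C\gamma L\eta^2 .
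\end{equation}
It remains to account for the motion of the reference point. We have
\[
e^+=(e+\delta)-h_1-h_2,\qquad h_1=\xi^+-\xi\in V,\qquad h_2=\gamma(\sigma(\xi^+)-\sigma(\xi))\in K^\perp .
\]
By \eqref{e2}--\eqref{e4},
\[
|h_1|+|P_V(e+\delta)|\le C\gamma(|G|+L\eta),\qquad |h_2|\le C\gamma L\eta,\qquad |P_{K^\perp}(e+\delta)|\le C\eta .
\]
The component $P_Ke$, for which we have no bound in terms of $\eta$, does not enter the products of $e+\delta$ with $h_1$ and $h_2$. Expanding the square therefore gives
\[
|e^+|^2\le|e+\delta|^2+C\gamma^2|G|^2+C\gamma L\eta^2 .
\]
We combine this with \eqref{norm}, multiply by $L$ and add \eqref{tang}:
\[
\cE_V^+-\cE_V\le-\Big(\frac12-C\gamma L\Big)\gamma|G|^2-\Big(\frac34-C\gamma L\Big)L|\delta|^2-\gamma L\big(pD-CLt^2\big).
\]
By \eqref{sep}, this implies \eqref{descent} for small $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\theta$ be given by Proposition \ref{step}.

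\smallskip
\textbf{Step (i): an iterate of moderate energy.}
We use \eqref{fejer} with $\hat u=\hat\lambda=0$. Since $(\nabla f(u),u)\ge f(u)-f(0)$ and $2f(0)\le|b|^2$, for $k\ge1$ we have
\[
|z^{k+1}|^2\le|z^k|^2-\gamma\Big(|\delta^k|^2+2f(u^{k+1})+2p|y^k|_p^p-|b|^2\Big).
\]
The bracket cannot exceed $1$ for all $k$. Moreover $|u^{k+1}|_p^p\le|y^k|_p^p+r+|\delta^k|^2$. Hence there is $k_0\ge2$ with
\begin{equation}\label{k0}
J(x^{k_0})\le R^2:=C_1(1+|b|^2),
\end{equation}
where $C_1\ge1$ depends only on $r$ and $p$. By \eqref{cond} and \eqref{size},
\[
\rho\le C\theta^{-n-2}C_0^{-1/(2-p)}R^{-1/(1-p)} .
\]
By the choice of $C_0$ we can thus make $\rho R^{1/(1-p)}$, and with it $\rho$ and $s$, smaller than any given constant depending on $A,\Lambda,p$.

In the situation of (b), Lemma \ref{small} for $k=0$ and $k=1$ gives $J(x^1),J(x^2)\le J(x^0)+Cs^p\le R^2$. In that case we take $k_0=2$.

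\smallskip
\textbf{Step (ii): at most $n$ changes of the flat.}
The point $z^{k_0}$ lies in the tube of $W$, so it is attached to some flat $V_{k_0}$. Suppose that $z^k$ is attached to $V_k$ and that $J(x^k)\le2R^2$. By Proposition \ref{step}, $z^{k+1}$ lies in the tube of $V_k$. If it is attached to $V_k$, set $V_{k+1}=V_k$. Otherwise it is attached to a flat $V_{k+1}$ of smaller dimension. The second case occurs at most $n$ times.

While the flat is unchanged, its Lyapunov function does not increase. Using \eqref{close} at both ends of these at most $n+1$ intervals, we get
\begin{equation}\label{almost}
J(x^{k+1})\le J(x^{k_0})+C\rho^p .
\end{equation}
If $C_0$ is large, the right side is at most $2R^2$. By induction, the construction and \eqref{almost} are valid for all $k\ge k_0$. As $\rho=\theta^{-n-2}s$, this proves (b) after enlarging $C_0$.

\smallskip
\textbf{Step (iii): identification of the active set.}
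For large $k$ the flat $V_k=V$ is constant. Since $\cE_V^k\ge0$, \eqref{descent} shows that $\delta^k\to0$ and $y^k_\cA\to0$. A nonzero component of $y^k$ has norm at least $s$. Hence $y^k_\cA=0$ for large $k$, and by \eqref{away} the active set is then exactly $\cA$.

\smallskip
\textbf{Step (iv): finite length.}
From now on $k$ is large, and $C'$ denotes constants independent of $k$. We have $\eta=|\delta^k|$, so \eqref{e2} and \eqref{e3} give
\begin{equation}\label{rel}
|G(\xi^k)|+|e^k-P_Ke^k|\le C'|\delta^k| .
\end{equation}
Both $u^{k+1}\in W$ and $y^k\in Y_\cI$ are orthogonal to $K$, and hence so is $\delta^k$. Thus $P_Ke^k=P_Kz^k$ is constant. It follows that $F(\xi^k)$ has a limit $F_*$, and that
\[
0\le a_k:=\cE_V^k-\lim_{l\to\infty}\cE_V^l=F(\xi^k)-F_*+L|e^k-P_Ke^k|^2 .
\]
By \eqref{almost} and \eqref{away}, the points $\xi^k$ stay in a compact subset of $V^\circ$, where $F$ is real analytic. The \L ojasiewicz inequality \cite{Lo} states that each point $\xi_*\in V^\circ$ has a neighbourhood in which $|F-F(\xi_*)|^\alpha\le C'|G|$ for some $\alpha\in[\frac12,1)$. We cover the compact set of cluster points of $(\xi^k)$, on which $F=F_*$, by finitely many such neighbourhoods and take the largest exponent. With \eqref{rel} we obtain $a_k^\alpha\le C'|\delta^k|$.

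By \eqref{descent}, $\frac L2|\delta^k|^2\le a_k-a_{k+1}$. If $a_k=0$, all further $\delta^l$ vanish. Otherwise
\[
|\delta^k|\le C'a_k^{-\alpha}(a_k-a_{k+1})\le C'\big(a_k^{1-\alpha}-a_{k+1}^{1-\alpha}\big).
\]
Hence $\sum_k|\delta^k|<\infty$, that is, $(z^k)$ has finite length. By \eqref{e4} the same is true of $(y^k)$, and therefore of $\lambda^k=c(z^k-y^k)$ and $x^{k+1}=x(y^k+\delta^k)$. Since $\Gamma_c$ is closed, passing to the limit in \eqref{admm} gives \eqref{cs}. \qed

\begin{remark}
If the Hessian of $F|_{V^\circ}$ at the limit is nonsingular, one can take $\alpha=\frac12$. Then $a_k\le C'(a_k-a_{k+1})$, and the convergence is R-linear.
\end{remark}

\begin{remark}
Some authors update $y$ before $x$. For a quadratic data term the two orders are equivalent \cite{YY}. If $(x^k,y^k,\lambda^k)$ is generated in that order, substitution shows that the triples
\[
\big(2x^k-x^{k-1},\ y^{k+1},\ \lambda^k+c(\Lambda x^k-y^{k+1})\big),\qquad k\ge2,
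\]
satisfy \eqref{admm}. Hence that version also converges under \eqref{cond}.
\end{remark}

\begin{remark}
The constant $C_0$ given by the proof contains the factor $\theta^{-(2-p)(n+2)}$, so it is not a practical rule for choosing $c$. We do not know whether it can be taken polynomial in $n$ for discrete gradients. The proof uses $p>0$ in an essential way and does not cover the $\ell^0$ penalty.
\end{remark}

\section{Optimality of the bound on the penalty parameter}\label{sec:sharp}
We show that the dependence on $b$ and $\beta$ in \eqref{cond} is already needed for image denoising.

\begin{proposition}\label{sharp}
Let $\Lambda x$ be the vector of the differences of $x$ along the edges of a rectangular grid with at least $2\times2$ points, let $d_i=1$, and let $A$ be injective. There is $C=C(A,\Lambda,p)$ with the following property. For all $\beta>0$ and $c\ge1$ there are a vector $b$ with
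\[
\big(|b|^{2-p}/\beta\big)^{\frac1{1-p}}\le Cc
\]
and a starting point for which $(y^k,\lambda^k)$ has minimal period two. In particular, Theorem \ref{main} is false with any smaller exponent in \eqref{cond}.
\end{proposition}
\begin{proof}
Fix a square of the grid. Let $h\in\Ker\Lambda^*$ be the unit circulation around it, so that $h_i=\pm1$ on its four edges and $h_i=0$ elsewhere. Let $\chi$ be the indicator function of two opposite corners of the square, and $w=\Lambda\chi$. Then $w_i\in\{0,\pm1\}$, and $w_i\ne0$ on the four edges. By \eqref{thr} we can choose $\tau>s(c)$ with
\[
c\tau+\beta p(2\tau)^{p-1}<\mu(c).
\]
Let $\hat\lambda_i=\big(\beta p(2\tau)^{p-1}+c\tau/2\big)w_i$ on the four edges and $\hat\lambda_i=\beta p\tau^{p-1}w_i$ elsewhere. Define
\[
x=\tau\chi,\qquad y^\pm=\tau(w\pm h),\qquad \lambda^\pm=\hat\lambda\mp\frac{c\tau}2h,\qquad b=Ax+A(A^*A)^{-1}\Lambda^*\hat\lambda .
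\]
On each of the four edges the two pairs $(y_i^\pm,\lambda_i^\pm)$ are, in some order,
\[
w_i\big(2\tau,\ \beta p(2\tau)^{p-1}\big)\qquad\text{and}\qquad w_i\big(0,\ c\tau+\beta p(2\tau)^{p-1}\big).
\]
Hence $(y_i^\pm,\lambda_i^\pm)\in\Gamma_c$ and $|cy_i^\pm+\lambda_i^\pm|\ne\mu(c)$ on these edges. The same clearly holds on all other edges.

Start \eqref{admm} from $(y^\mp,\lambda^\mp)$. Since $\Lambda^*h=0$, the first line is solved by $x$. Since $\Lambda x+\lambda^\mp/c=y^\pm+\lambda^\pm/c$, the other two lines return $(y^\pm,\lambda^\pm)$. Finally $|b|\le C\mu(c)$, and $\mu(c)^{2-p}$ is a constant multiple of $\beta c^{1-p}$.
\end{proof}

\section{Optimality conditions and the active set monotone scheme}\label{sec:as}
The system \eqref{cs} becomes less selective as the weights grow, a point stressed in \cite[Section 4.2]{GK}. Under \eqref{cond} the threshold $\mu(c)$ is a large multiple of $|b|$, and by Proposition \ref{sharp} a threshold of this order cannot be avoided if \eqref{admm} is to converge from every point. We now obtain \eqref{cs} with weights that do not depend on $b$ or $\beta$, and we give a scheme that solves it. In this section $d_i=1$ for all $i$, and zero rows of $\Lambda$ are discarded.

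\subsection{Necessary optimality conditions}
A \emph{circuit} is a vector $w\in W$ with $\max_i|w_i|=1$ whose support is minimal among the supports of the nonzero vectors of $W$. There are finitely many circuits. We use the conformal decomposition \cite{Ro}: every $y\in W$ is a positive combination of circuits $w$ such that $w_iy_i>0$ whenever $w_i\ne0$.

For a circuit $w$, let $v(w)$ minimize $|Av|$ subject to $\Lambda v=w$. Consider the finest partition of $\{1,\dots,r\}$ such that the support of each circuit lies in one class. For a class $E$ put
\[
\nu_E=\max_w\max_{i\in\supp w}|w_i|^{-1},\qquad L_E=\max_w|Av(w)|^2,
\]
where $w$ runs over the circuits supported in $E$. We call positive weights $B_i$ \emph{admissible} if they are constant on each class and, for some $q\le1$,
\begin{equation}\label{adm}
\nu_E^{4-p}L_E\le qB_i\qquad\text{for all classes $E$ and all $i\in E$}.
\end{equation}

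\begin{theorem}\label{nec}
Let the weights $B_i$ be admissible. For every global minimizer $x$ of \eqref{prob} there is $\lambda$ such that $(x,\lambda)$ solves \eqref{cs}.
\end{theorem}

\begin{remark}
If $\Lambda$ is invertible, the circuits are the signed coordinate vectors. Then \eqref{adm} with $q=1$ says that $B_i$ is at least the squared norm of the $i$-th column of $A\Lambda^{-1}$, and we recover \cite[Theorem 4.1 and Corollary 4.2]{GK}.

Now let each $(\Lambda x)_i$ be an entry of $x$ or a difference of two entries, as for discrete gradients in any dimension. For $t>0$, the images under $\Lambda$ of the indicator functions of $\{x>t\}$ and $\{x<-t\}$ are supported in $\supp\Lambda x$. Hence every circuit is, up to sign, the image of an indicator function. Thus $\nu_E=1$, and $B_i=n\|A\|^2$ is admissible.
\end{remark}

For $x\in\R^n$ and $y=\Lambda x$ we write $\cA(x)=\{i:y_i=0\}$ and
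\[
g_x(v)=(Ax-b,Av)+\beta p\sum_{i\notin\cA(x)}|y_i|^{p-2}y_i(\Lambda v)_i .
\]
We call $x$ \emph{stationary} if $g_x(v)=0$ whenever $(\Lambda v)_{\cA(x)}=0$. Minimizers are stationary, so Theorem \ref{nec} is a consequence of the following lemma.

\begin{lemma}\label{move}
Assume \eqref{adm}. Let $x$ be stationary, and suppose that no $\lambda$ satisfies \eqref{cs}. Then there are a circuit $w$ and $t>0$ such that $x'=x+tv(w)$ satisfies $J(x')<J(x)$ and one of the following:
\begin{itemize}
\item[(1)] $\cA(x')$ strictly contains $\cA(x)$;
\item[(2)] $J(x')<J(x)-(1-q)(1-p)\beta\min_is(B_i)^p$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y=\Lambda x$ and $\cA=\cA(x)$. We write $\nu,L,s,\mu$ for the constants of the class in question. By \eqref{thr} and \eqref{adm},
\begin{equation}\label{Lbound}
L/2\le q(1-p)\beta s^{p-2}\nu^{p-4}.
\end{equation}

\textbf{Case 1:} $0<|y_i|<\nu s$ for some $i$. The conformal decomposition of $y$ gives a circuit $w$ with $i\in\supp w\subset\supp y$. Let $j\in\supp w$ minimize $|y_j/w_j|$, and let $t$ be the minimum. Then $t<\nu^2s$ and $|y_j|\ge t/\nu$. Choose the sign of $w$ so that $y_j+tw_j=0$. Then (1) holds, and no component changes sign. For the nonzero components other than the $j$-th we bound $|\cdot|^p$ by its tangent. Since $g_x(v(w))=0$, we obtain
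\[
J(x')-J(x)\le\frac L2t^2-(1-p)\beta|y_j|^p\le(1-p)\beta t^p\big(s^{p-2}\nu^{p-4}t^{2-p}-\nu^{-p}\big)<0 .
\]

\textbf{Case 2:} $|y_i|\ge\nu s$ for all $i\notin\cA$. Since \eqref{cs} fails, there are no numbers $|\lambda_i|\le\mu(B_i)$, $i\in\cA$, such that $g_x(v)+\sum_{i\in\cA}\lambda_i(\Lambda v)_i=0$ for all $v$. By separation there is $v$ with
\[
g_x(v)+\sum_{i\in\cA}\mu(B_i)|(\Lambda v)_i|<0 .
\]
As $g_x$ vanishes on $\Ker\Lambda$, the left side depends only on $\Lambda v$, and it is additive along the conformal decomposition of $\Lambda v$. So the inequality holds with $v=v(w)$ for some circuit $w$. By stationarity $\supp w$ meets $\cA$, and hence $S:=\sum_{i\in\cA}|w_i|\ge1/\nu$.

Take $t=\nu s$. No nonzero component changes sign, and $|w_i|^p\le\nu^{1-p}|w_i|$. By concavity, \eqref{thr} and \eqref{Lbound},
\begin{align*}
J(x')-J(x)&<-t\mu S+\beta t^p\nu^{1-p}S+\frac L2t^2\\
&\le-(1-p)\beta s^p\big(\nu S-q\nu^{p-2}\big)\le-(1-q)(1-p)\beta s^p .\qedhere
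\end{align*}
\end{proof}

\subsection{The active set monotone scheme and its convergence}
As in \cite{GK}, the inner loop is the monotone scheme, here without regularization. Given $x_l$ and $y_l=\Lambda x_l$, it sets
\begin{equation}\label{mono}
x_{l+1}=\argmin\Big\{\frac12|Ax-b|^2+\frac{\beta p}2\sum_{i\notin\cA(x_l)}|y_{l,i}|^{p-2}(\Lambda x)_i^2\ :\ (\Lambda x)_{\cA(x_l)}=0\Big\}.
\end{equation}
We regard the inner loop as solved exactly. The outer loop differs from that of \cite{GK} in that it changes the active set along one circuit at a time.

\medskip
\noindent\textbf{Algorithm 1} (Active set monotone scheme for an arbitrary matrix).
\begin{enumerate}
\item Choose admissible weights and $x^0\in\R^n$. Set $k=0$.
\item Run \eqref{mono} from $x_0=x^k$, and let $\hat x^k$ be a cluster point.
\item If there is $\lambda$ such that $(\hat x^k,\lambda)$ solves \eqref{cs}, stop.
\item Let $x^{k+1}$ be the point $x'$ of Lemma \ref{move} for $x=\hat x^k$. Increase $k$ and go to 2.
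\end{enumerate}
\medskip

Steps 3 and 4 require a linear program and a conformal decomposition. The circuits need not be enumerated.

\begin{theorem}\label{asconv}
For every $x^0$, Algorithm 1 stops after finitely many outer iterations at a solution $(\bar x,\bar\lambda)$ of \eqref{cs} with $J(\bar x)\le J(x^0)$. If $q<1$ in \eqref{adm}, the number of outer iterations is at most
\[
(n+1)\Big(1+\frac{J(x^0)}{(1-q)(1-p)\beta\min_is(B_i)^p}\Big).
\]
\end{theorem}
\begin{proof}
We first consider the inner loop, following \cite[Theorem 2.2]{GK}. The concavity of $t\mapsto t^{p/2}$ gives, with $h=x_{l+1}-x_l$,
\[
J(x_{l+1})+\frac12|Ah|^2+\frac{\beta p}2\sum_{i\notin\cA(x_l)}|y_{l,i}|^{p-2}(\Lambda h)_i^2\le J(x_l).
\]
Hence $(x_l)$ is bounded and, by \eqref{ker}, $x_{l+1}-x_l\to0$. The sets $\cA(x_l)$ are nondecreasing, so they are all contained in $\cA(\hat x^k)$. We test the Euler equation of \eqref{mono} with any $v$ such that $(\Lambda v)_{\cA(\hat x^k)}=0$ and pass to the limit along a subsequence. This shows that $\hat x^k$ is stationary, and Lemma \ref{move} applies. Moreover $J(\hat x^k)\le J(x^k)$ and $\cA(\hat x^k)\supset\cA(x^k)$.

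It follows that $J(\hat x^k)$ is strictly decreasing. A stationary point is a critical point of the restriction of $J$ to one of the finitely many manifolds $\{x:\cA(x)=\cA\}$. These restrictions are smooth and definable in the o-minimal structure $\R_{\exp}$, and such functions have finitely many critical values \cite{DM}. Hence the algorithm stops.

Let $q<1$. Since $J\ge0$, the number of steps of type (2) is at most the fraction in the statement. Each step of type (1) lowers the dimension of $\{v:(\Lambda v)_{\cA(x)}=0\}$, and the inner loop does not raise it. So at most $n$ such steps occur in a row.
\end{proof}

\end{document}
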